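# A Short Proof of the Multiplier Rule for Vector Optimization with a Variable Ordering Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eichfelder's Lagrange multiplier rule for weakly minimal solutions with respect to a variable ordering structure is proved again under its original assumptions. The problem is posed on a Banach space, and the ordering cones and the convex set constraint have interior points. The objective and the inequality constraint are Fréchet differentiable at the solution. The Banach-space-valued equality constraint is continuously differentiable there, with a derivative of closed range. The proof consists of Baire's theorem, one geometric series and a separation argument. It uses neither the open mapping theorem nor the theorem of Lyusternik. A brief proof of Eichfelder's strong duality theorem for stable scalarizations is added.

**Key Words:** Vector optimization, variable ordering structure, multiplier rule, convex series, duality.

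**Mathematics subject classifications (MSC 2000):** 90C29, 90C46, 90C48.

## 1 Introduction

In a vector optimization problem with a variable ordering structure, the cone used for comparing objective values changes from point to point. Such structures go back to Yu [14]. Motivated by medical image registration, Eichfelder develops in [3] their scalarization, optimality conditions and duality. She does not single out a main theorem. We take it to be the multiplier rule [3, Theorem 4.2], which is the result with the deepest proof. The concluding strong duality theorem [3, Theorem 5.17] is treated as well.

In [3] the rule is obtained by fixing the cone at the optimal value and quoting Jahn [7, Theorem 7.4], so all the analysis lies in the quoted theorem. The classical route to such a theorem, see [6, 7], has four stages:

1. The open mapping theorem is derived from Baire's theorem by successive approximation.
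2. A second successive approximation yields the theorem of Lyusternik [9], see also Graves [4].
3. With its help the linearized system is shown to be unsolvable.
4. A separation argument gives the multipliers. Here the open mapping theorem is needed again, either for an interior point or for the annihilator of a kernel.

Robinson [11] and Zowe and Kurcyusz [15] work with generalized open mapping theorems instead. Magaril-Il'yaev [10] argues directly by Newton's method and separation, for a scalar objective and a cone as set constraint. The elementary penalty proofs of Brinkhuis and Protasov [1] and of Haeser and Santos [5] are finite-dimensional. Yilmaz [13], following Michel, shows that the origin is not interior to a linearized image set. He uses Schauder's fixed point theorem and allows finitely many scalar constraints.

We follow this last pattern, but we separate the origin from the *closure* of a linearized image set. Baire's theorem alone gives this closure an interior point. If the origin were such a point, a single series starting at the solution would converge to a better feasible point. This series replaces stages 1 to 3 apart from Baire's theorem, and stage 4 no longer needs an open mapping. No right inverse, tangent cone or kernel occurs.

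The ingredients have well-known ancestors. The iteration is of the Banach–Graves type. That approximate solvability suffices in such iterations is known from the work of Dmitruk, Milyutin and Osmolovskii [2]. Convex series as a tool for open mapping theorems are studied by Jameson [8]. Our contribution is their arrangement into one short proof. The comparison just made is with the classical route; we have not made a step-by-step comparison with [10].

In Section 2 we fix the notions and list the facts used without proof. The multiplier rule is proved in Section 3 and the duality theorem in Section 4.

## 2 Optimal solutions and basic tools

### 2.1 Variable ordering structure and optimality notions

All spaces are real, and all cones contain the origin. For a cone $K$ we write $K^*$ for the set of continuous linear functionals which are nonnegative on $K$.

**Assumption 2.1.** *Let $X$ and $Z_2$ be Banach spaces and let $Y$ and $Z_1$ be normed spaces. Let $\mathcal D(y)\subset Y$, $y\in Y$, and $C_{Z_1}\subset Z_1$ be convex cones with nonempty interior. Let $\hat S\subset X$ be convex with nonempty interior, and let $f\colon X\to Y$, $g\colon X\to Z_1$ and $h\colon X\to Z_2$ be given maps.*

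We consider the problem

$$\min_{x\in S} f(x),\qquad S:=\{x\in\hat S\mid g(x)\in -C_{Z_1},\ h(x)=0\}. \tag{1}$$

**Definition 2.2.** *A point $\bar x\in S$ is a* weakly minimal solution *of (1) w.r.t. $\mathcal D$ if no $x\in S$ satisfies $f(x)-f(\bar x)\in-\operatorname{int}\mathcal D(f(\bar x))$.*

In [3] the algebraic interior is used. For convex sets with interior points the two interiors coincide.

### 2.2 Basic tools

We use only the following textbook facts, see for instance [7, 12].

**(T1) Baire's theorem.** If a Banach space is a countable union of closed sets, then one of them has an interior point.

**(T2) Separation.** In a normed space, if $M$ is convex and $0\notin\operatorname{int}M\ne\emptyset$, then some nonzero continuous linear functional is nonnegative on $M$. Also, every proper closed subspace is annihilated by a nonzero continuous linear functional.

**(T3) Interior points.** If $M$ is convex, $x\in\operatorname{int}M$ and $y\in\operatorname{cl}M$, then $(1-\alpha)x+\alpha y\in\operatorname{int}M$ for $0\le\alpha<1$. Hence $M\subset\operatorname{cl}\operatorname{int}M$ if $\operatorname{int}M\neq\emptyset$, and $Q+\operatorname{int}Q\subset\operatorname{int}Q$ for a convex cone $Q$. A nonzero linear functional cannot attain its minimum over a set at an interior point. Hence nonzero elements of $Q^*$ are positive on $\operatorname{int}Q$.

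**(T4) Mean value inequality.** Let $h$ be continuously Fréchet differentiable at $0$, i.e. differentiable near $0$ with $h'$ continuous at $0$, and let $\varepsilon>0$. Then for all $x,x'$ sufficiently close to $0$,

$$\|h(x')-h(x)-h'(0)(x'-x)\|\le\varepsilon\|x'-x\|.$$

## 3 Optimality conditions

### 3.1 Solving the equality constraint

The following lemma contains the only iteration of the proof. The set $V$ need not contain the origin. In the application it consists of improving directions.

**Lemma 3.1.** *Let $X$ be a Banach space and $Z_2$ a normed space. Let $h\colon X\to Z_2$ be continuously Fréchet differentiable at $0$ with $h(0)=0$, and set $A:=h'(0)$. Let $V$ be an open convex subset of the closed unit ball of $X$ with $0\in\operatorname{int}\operatorname{cl}A(V)$. Then for every sufficiently small $s>0$ there is some $d\in V$ with $h(sd)=0$.*

*Proof.* Choose $\delta>0$ such that $\operatorname{cl}A(V)$ contains all $z$ with $\|z\|\le\delta$. By (T4), for sufficiently small $s>0$,

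$$\|h(x')-h(x)-A(x'-x)\|\le\tfrac{\delta}{4}\|x'-x\|\quad\text{whenever }\|x\|,\|x'\|\le s. \tag{2}$$

Set $s_n:=2^{-n-1}s$ and $x_0:=0$. Given $x_n$ with $\|h(x_n)\|\le\delta s_n$, we have $-h(x_n)/s_n\in\operatorname{cl}A(V)$. So we can choose $d_n\in V$ with

$$\|h(x_n)+s_nAd_n\|\le\tfrac{\delta}{4}s_n,$$

and we set $x_{n+1}:=x_n+s_nd_n$. All these points have norm at most $\sum s_n=s$. Thus (2) gives

$$\|h(x_{n+1})\|\le\tfrac\delta4s_n+\tfrac\delta4s_n=\delta s_{n+1},$$

and the construction continues.

As $X$ is complete, $x_n\to sd$ with $d:=\sum_{n\ge0}2^{-n-1}d_n$. By (2) the map $h$ is continuous on the closed ball of radius $s$, so $h(sd)=0$. Finally, by (T3),

$$d=\tfrac12d_0+\tfrac12\sum_{n\ge1}2^{-n}d_n\in\tfrac12V+\tfrac12\operatorname{cl}V\subset V. \tag{3}$$

□

### 3.2 Necessary condition

**Theorem 3.2** ([3, Theorem 4.2]). *Let Assumption 2.1 hold and let $\bar x$ be a weakly minimal solution of (1) w.r.t. $\mathcal D$. Suppose that $f$ and $g$ are Fréchet differentiable at $\bar x$, that $h$ is continuously Fréchet differentiable at $\bar x$, and that $h'(\bar x)(X)$ is closed.*

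**(a)** *There exist $t\in\mathcal D(f(\bar x))^*$, $u\in C_{Z_1}^*$ and $v\in Z_2^*$, not all zero, with $u(g(\bar x))=0$ and*

$$\big(t\circ f'(\bar x)+u\circ g'(\bar x)+v\circ h'(\bar x)\big)(x-\bar x)\ge0\quad\text{for all }x\in\hat S. \tag{4}$$

**(b)** *Suppose also that $h'(\bar x)$ is surjective and that some $\hat x\in\operatorname{int}\hat S$ satisfies $g(\bar x)+g'(\bar x)(\hat x-\bar x)\in-\operatorname{int}C_{Z_1}$ and $h'(\bar x)(\hat x-\bar x)=0$. Then $t\neq0$.*

*Proof.* After a translation we may assume $\bar x=0$. Set

$$Q:=\mathcal D(f(0))\times C_{Z_1},\qquad P:=\operatorname{int}Q,\qquad G(x):=(f(x)-f(0),\,g(x)),$$

and write $a:=G(0)\in-Q$, $L:=G'(0)$ and $A:=h'(0)$. By weak minimality,

$$\text{no }x\in\hat S\text{ satisfies }h(x)=0\text{ and }G(x)\in-P. \tag{5}$$

(a) If $A(X)\ne Z_2$, take $t=0$, $u=0$ and, by (T2), some $v\neq0$ vanishing on $A(X)$. Now let $A$ be surjective and consider the convex sets

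$$U:=\{x\in\operatorname{int}\hat S\mid\|x\|<1\},\qquad W:=\{(a+Lx+p,\ Ax)\mid x\in U,\ p\in P\}.$$

*Step 1: $\operatorname{cl}W$ has an interior point.* With $B$ the unit ball of $X$ we have $Z_2=\bigcup_{n\ge1}n\operatorname{cl}A(B)$. So $\operatorname{cl}A(B)$ has an interior point by (T1). The open set $U$ is nonempty by (T3) and thus contains a ball. Hence $\operatorname{cl}A(U)$ has an interior point too.

The set $a+L(U)$ is bounded, and $P$ contains balls of any radius. So $q-a-L(U)\subset P$ for some $q$. It follows that $(q+P)\times A(U)\subset W$, which proves the claim.

*Step 2: $0\notin\operatorname{int}\operatorname{cl}W$.* Otherwise there is some $e\in P$ with $(-2e,z)\in\operatorname{cl}W$ for all $z$ near $0$. Define the open convex set

$$V:=\{x\in U\mid a+Lx+e\in-P\}.$$

For such a $z$ choose $x_k\in U$ and $p_k\in P$ with $(a+Lx_k+p_k,Ax_k)\to(-2e,z)$. Then $a+Lx_k+e+p_k$ tends to the point $-e$ of the open set $-P$, so $x_k\in V$ for large $k$. Hence $z\in\operatorname{cl}A(V)$.

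Lemma 3.1 now yields, for all small $s\in(0,1)$, some $d_s\in V$ with $h(sd_s)=0$. By convexity $sd_s\in\hat S$. As $\|d_s\|\le1$, we have $G(sd_s)=a+sLd_s+sr_s$ with $r_s\to0$ as $s\to0$. For small $s$ we thus have $r_s-e\in-P$, and

$$G(sd_s)=(1-s)a+s(a+Ld_s+e)+s(r_s-e)\in-Q-P-P\subset-P.$$

This contradicts (5).

*Step 3: the multipliers.* By (T2) there is a nonzero pair $(\lambda,v)$ with $\lambda=(t,u)\in Y^*\times Z_1^*$ and $v\in Z_2^*$ such that

$$\lambda(a+Lx+p)+v(Ax)\ge0\quad\text{for all }x\in U,\ p\in P.$$

By (T3) and continuity this extends to all $p\in Q$ and all $x\in\hat S$ with $\|x\|<1$.

Taking $x=0$ and $p\in Q-a\subset Q$ shows $\lambda\in Q^*$, that is, $t\in\mathcal D(f(0))^*$ and $u\in C_{Z_1}^*$. In particular $\lambda(a)\le0$. Taking $x=0$ and $p=0$ gives $\lambda(a)\geq0$, so $u(g(0))=\lambda(a)=0$. Taking $p=-a$ gives (4) for $\|x\|<1$. Since $\hat S$ is convex and contains $0$, scaling gives (4) on all of $\hat S$.

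(b) Assume $t=0$. Then (4) at $\hat x$, together with $u(g(0))=0$, gives $u(g(0)+g'(0)\hat x)\ge0$. So $u=0$ by (T3). Now $v\circ A$ is nonnegative on $\hat S$ and vanishes at the interior point $\hat x$, so $v\circ A=0$ by (T3). As $A$ is surjective, $v=0$. This contradicts $(t,u,v)\ne0$. □

The same argument also covers a situation of the kind studied in [11, 15], where the set constraint may have empty interior.

**Remark 3.3.** In Theorem 3.2(a), the condition $\operatorname{int}\hat S\neq\emptyset$ may be replaced by the conditions that $\hat S$ is closed and

$$Z_2=\bigcup_{n\ge1}n\,h'(\bar x)(\hat S-\bar x).$$

To see this, take $U:=\{x\in\hat S\mid\|x\|\le1\}$ in the proof. Then $Z_2=\bigcup_n nA(U)$, and (T1) gives $\operatorname{cl}A(U)$ an interior point. The set $V$ is now the intersection of a closed convex set with an open convex set. The inclusion (3) is the only place where Lemma 3.1 uses openness, and it holds for such sets too. Nothing else changes.

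## 4 Duality

For the strong duality theorem the argument is essentially that of [3]. We only observe that its convexity assumptions and the weak minimality of $\bar y$ are not needed, which shortens the proof.

**Assumption 4.1.** *Let $Y$ and $Z$ be topological linear spaces. Let $\mathcal D(y)\subset Y$, $y\in Y$, be convex cones with nonempty interior, and let $C_Z\subset Z$ be a convex cone. Let $f\colon\hat S\to Y$ and $g\colon\hat S\to Z$ be maps on a set $\hat S$, and let $S:=\{x\in\hat S\mid g(x)\in-C_Z\}$.*

The dual set $D_1$ consists of all $y\in Y$ for which there are $t\in\mathcal D(y)^*\setminus\{0\}$ and $u\in C_Z^*$ with

$$t(f(x))+u(g(x))\ge t(y)\quad\text{for all }x\in\hat S. \tag{6}$$

An element $\bar y\in D_1$ is *weakly max-nondominated* if no $y\in D_1$ satisfies $y-\bar y\in\operatorname{int}\mathcal D(y)$.

**Theorem 4.2** (cf. [3, Theorem 5.17]). *Let Assumption 4.1 hold. Let $\bar y\in f(S)$ minimize some $\bar t\in\mathcal D(\bar y)^*\setminus\{0\}$ over $f(S)$. Suppose that this scalarization is stable, i.e.*

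$$\inf_{x\in S}\bar t(f(x))=\max_{u\in C_Z^*}\ \inf_{x\in\hat S}\big(\bar t(f(x))+u(g(x))\big)$$

*with the maximum attained. Then $\bar y$ is a weakly max-nondominated element of $D_1$.*

*Proof.* The left-hand side equals $\bar t(\bar y)$, so $\bar t$ and a maximizing $u$ show that $\bar y\in D_1$.

Write $\bar y=f(\bar x)$ with $\bar x\in S$, and let $y\in D_1$ with $t$ and $u$ as in (6). As $u(g(\bar x))\le0$, inequality (6) at $\bar x$ gives $t(y-\bar y)\le0$. But $t$ is positive on $\operatorname{int}\mathcal D(y)$ by the last part of (T3), which holds in any topological linear space. Hence $y-\bar y\notin\operatorname{int}\mathcal D(y)$. □

## 5 Outlook

Theorem 3.2 involves only the cone at the optimal value, so it needs no regularity of $\mathcal D$. For weakly nondominated solutions in the sense of [3, 14], the point built in Step 2 would have to be compared with $f(\bar x)$ by the cone $\mathcal D(f(sd_s))$. It would be of interest to determine the weakest continuity property of $\mathcal D$ under which that step remains valid.
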